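\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium for randomized irreversible reinsurance:\\ a direct existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liang, Luo and Yu that their entropy regularized reinsurance problem has an equilibrium auxiliary singular control law. For every drift and every continuous entropy function, it is an equilibrium to jump to the first level that maximizes the entropy among the levels still available, and to stay there. Two pointwise inequalities verify this. The equilibrium may leave part of the population inactive forever, which their definitions allow and their objective does not charge. We show that this feature is unavoidable: for a class of concave entropies containing $-z\ln z$ and $-(1-z)\ln(1-z)$, no equilibrium activates the whole population from every initial point. For positive drift, we also show that the function class used in the original fixed point argument contains no solution at levels where the entropy has negative slope.
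\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning commonly models exploration by randomizing the decision and rewarding its entropy, following \cite{WZZ}. Irreversible decisions need their own form of randomization. For optimal stopping, \cite{Dong} controlled a stopping intensity, while \cite{DFX} treated the cumulative stopping probability as a singular control and regularized it by the cumulative residual entropy.

\cite{LLY} carried the latter idea to irreversible reinsurance. Their insurer activates the optimal reinsurance strategy at a random time, whose conditional distribution function is an auxiliary singular control $\eta$. The choice of $\eta$, called the outer problem, is time-inconsistent. Their main theoretical result, Corollary 7.12, states that it has an equilibrium. Their argument splits an extended HJB system into a parabolic problem and an obstacle problem, derives Sobolev estimates for both, applies Schauder's theorem, and ends with a verification theorem. We know of no other proof.

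The equilibrium notion and this scheme of proof originate in \cite{LLYuan}, and the distinction between weak and strong equilibria is due to \cite{HZ}. Existence cannot be taken for granted in such problems. \cite{TWZ} found a stopping problem with no equilibrium stopping rule. In singular control, \cite{BLR} and \cite{CGLL} found cases with no equilibrium of reflecting barrier type.

This paper makes three contributions.

First, we prove the existence theorem as stated in \cite{LLY}, for every drift and every continuous entropy function (Theorem \ref{main}). The equilibrium is explicit and strong. The only property of the model that enters is that activation has a positive cost, which is smallest when activation is immediate. The closest earlier observation is Proposition 4.5 of \cite{LLY}, by which the jump to $1$ is an equilibrium if the entropy is maximal at $1$. Our step is to replace $1$ by the first maximizer that can still be reached.

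Second, we determine whether a stronger reading of the theorem is possible. Our equilibrium is a single deterministic jump, and it need not satisfy $\eta_\infty=1$. The definitions of \cite{LLY} impose that condition on perturbations but not on the controls generated by a law, and our proof relies on this. One may well want the condition for the equilibrium too. However, the theorem then becomes false for the usual entropies, even if time-dependent and irregular laws are allowed (Theorem \ref{nonexist}).

Third, we show that the original fixed point argument cannot be completed in its function class. When the drift is positive and the entropy has negative slope at the level considered, that class contains no solution (Proposition \ref{nofixed}).

Section \ref{sec:model} recalls the outer problem. Section \ref{sec:exist} contains the entire existence proof. Section \ref{sec:sharp}, on which that proof does not depend, establishes the two negative results.

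\section{The Entropy Regularized Outer Problem}\label{sec:model}

The setting is that of Sections 2--4 of \cite{LLY}. Fix $\mu\in\R$ and $\sigma,a,c,\beta,\lambda>0$ with $\beta>\mu a+\frac12\sigma^2a^2$. The entropy function $\cE:[0,1]\to\R$ is assumed only to be continuous; \cite{LLY} leave it unspecified and differentiate it in their proof. Let $B$ be a Brownian motion with its usual filtration. Under $\E_{x,t}$, the uncontrolled risk exposure is $X_r=x+\mu(r-t)+\sigma(B_r-B_t)$, $r\ge t$. Write
\[
\cL\varphi:=\mu\varphi_x+\tfrac12\sigma^2\varphi_{xx},\qquad P_q\varphi(x):=\E_{x,0}\,\varphi(X_q).
\]
Let $b>a$ be the positive root of $\mu b+\frac12\sigma^2b^2=\beta$, and define $C_a$ and $\hat x$ by
\[
C_a:=\frac{1}{\beta-\mu a-\frac12\sigma^2a^2},\qquad C_ae^{a\hat x}=\frac{bc}{a(b-a)}.
\]
The costs of activating the optimal reinsurance strategy at once and after a delay $q$ are
\begin{align}
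\Phi(x)&:=\begin{cases}
C_ae^{ax}\Big(1-\dfrac{a^2}{b^2}e^{(b-a)(x-\hat x)}\Big),&x\le\hat x,\\[4pt]
\Phi(\hat x)+c(x-\hat x),&x>\hat x,
\end{cases}\label{Phi}\\
\Psi(x,q)&:=C_ae^{ax}+e^{-\beta q}\,\E_{x,0}\big[\Phi(X_q)-C_ae^{aX_q}\big].\label{Psi}
\end{align}
We use these formulas as definitions and never use the optimality behind them.

A \emph{control from $(t,z)$} is an adapted, non-decreasing, c\`adl\`ag process $\{\eta_r\}_{r\ge t}$ with values in $[z,1]$ and $\eta_{t-}=z$. Its cost is
\begin{equation}\label{J}
J(x,t,z;\eta):=\E_{x,t}\bigg[\int_{[t,\infty)}\Psi(x,r-t)\,d\eta_r-\lambda\int_t^\infty e^{-\beta(r-t)}\cE(\eta_r)\,dr\bigg].
\end{equation}
Let $\mathcal D_{t,z}$ be the set of these controls with $\eta_\infty:=\lim_{r\to\infty}\eta_r=1$ a.s., and let $\mathcal R:=\R\times[0,\infty)\times[0,1]$.

\begin{definition}[Admissible law; Definition 4.1 of \citealp{LLY}]\label{adm}
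A partition $\Upsilon=(\cW,\cW^c)$ of $\mathcal R$ is an \emph{admissible auxiliary singular control law} if $\cW$ contains every point $(x,t,1)$ and, from every $(x,t,z)\in\mathcal R$, the reflection problem
\begin{equation}\label{SK}
(X_r,r,\eta_r)\in\overline{\cW},\qquad
\eta_r=z+\int_{[t,r]}1_{\{(X_s,s,\eta_{s-})\notin\cW\}}\,d\eta_s,\qquad r\ge t,
\end{equation}
has a unique solution $\eta^{x,t,z,\Upsilon}$, called the generated control.
\end{definition}

\begin{remark}\label{minimal}
As usual, the reflection is understood to be minimal, since the jump to $1$ also solves \eqref{SK} from any point outside $\cW$. Remark 3 of \cite{LLY} fixes this convention through the formula
\begin{equation}\label{formula}
\eta^{x,t,z,\Upsilon}_r=\sup_{s\in[t,r]}\min\big\{u\ge z\mid(X_s,s,u)\in\overline{\cW}\big\}.
\end{equation}
Every control that satisfies the first condition in \eqref{SK} dominates \eqref{formula}. Accordingly, the generated control always means the smallest control satisfying that condition. For our equilibrium we check both \eqref{SK} and \eqref{formula}.
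\end{remark}

\begin{definition}[Equilibrium law; Definition 4.2 of \citealp{LLY}]\label{equi}
Given an admissible $\Upsilon$, a control $\eta'\in\mathcal D_{t,z}$ and $h>0$, let $\eta^h$ equal $\eta'$ on $[t,t+h)$ and, from then on, the control generated by $\Upsilon$ at $(X_{t+h},t+h,\eta'_{(t+h)-})$. The law $\Upsilon$ is an \emph{equilibrium} if
\begin{equation}\label{weak}
\liminf_{h\downarrow0}\frac{J(x,t,z;\eta^h)-J(x,t,z;\eta^{x,t,z,\Upsilon})}{h}\ge0
\end{equation}
for every $(x,t,z)\in\mathcal R$ and every $\eta'\in\mathcal D_{t,z}$ such that $\eta'_{(t+h)-}-\eta'_t\le Mh$ for some constant $M$ and all small $h$.
\end{definition}

\section{Existence of Equilibrium in the Outer Problem}\label{sec:exist}

\subsection{A Preliminary Property of $\Psi$}

The following inequality is also in Lemma 7.1 of \cite{LLY}. We prove it directly.

\begin{lemma}\label{psi}
For all $x\in\R$ and $q\ge0$, we have $\Psi(x,q)\ge\Phi(x)>0$.
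\end{lemma}

\begin{proof}
Positivity follows from \eqref{Phi} and $b>a$. Since $\Phi'(\hat x-)=c$ and $\Phi''(\hat x-)=0$, the function $\Phi$ is $C^2$ with bounded derivative. The continuous function
\[
I(x):=e^{ax}+\cL\Phi(x)-\beta\Phi(x)
\]
vanishes for $x\le\hat x$. For $x>\hat x$, the identity $1/C_a=(b-a)\big(\mu+\frac12\sigma^2(a+b)\big)$ gives
\[
I'(x)=ae^{ax}-\beta c>ae^{a\hat x}-\beta c=\tfrac12\sigma^2abc>0.
\]
Hence $I\ge0$. Applying It\^o's formula in \eqref{Psi}, we get
\begin{equation}\label{dynkin}
\Psi(x,q)=\Phi(x)+\int_0^qe^{-\beta s}P_sI(x)\,ds\ge\Phi(x).\qedhere
\end{equation}
\end{proof}

\subsection{An Explicit Equilibrium}

Consider the levels from which the entropy cannot be increased, and the first such level at or above $z$:
\[
A:=\Big\{z\in[0,1]\ \Big|\ \cE(z)=\max_{[z,1]}\cE\Big\},\qquad m(z):=\min\big(A\cap[z,1]\big).
\]
The set $A$ is closed and contains $1$, so $m$ is well defined and non-decreasing. Any maximizer of $\cE$ on $[z,1]$ belongs to $A$, hence lies in $[m(z),1]$. As $m(z)\in A$, it follows that
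\begin{equation}\label{max}
\cE(m(z))=\max_{[z,1]}\cE.
\end{equation}

\begin{theorem}[Existence of equilibrium]\label{main}
For every continuous $\cE$, the law $\hat\Upsilon$ with waiting region $\cW=\R\times[0,\infty)\times A$ is an equilibrium auxiliary singular control law. Its value function is
\begin{equation}\label{V}
V(x,t,z)=(m(z)-z)\,\Phi(x)-\frac{\lambda}{\beta}\,\cE(m(z)).
\end{equation}
Moreover, $J(x,t,z;\eta^h)\ge V(x,t,z)$ for every $\eta'\in\mathcal D_{t,z}$ and every $h>0$.
\end{theorem}

\begin{proof}
{\bf Step 1: Admissibility.} We have $1\in A$, and \eqref{formula} gives the constant control $\eta_r=m(z)$, $r\ge t$. It solves \eqref{SK}, because it takes values in $A$ and moves only at time $t$, and then only if $z\notin A$. No other solution makes the same minimal initial jump: since $A$ is closed, any solution has $\eta_{r-}\in A$ for $r>t$, so it cannot move after time $t$. Substituting this control into \eqref{J} gives \eqref{V}.

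\medskip\noindent
{\bf Step 2: The equilibrium inequality.} From time $t+h$ on, $\eta^h$ equals $m(\eta'_{(t+h)-})\ge m(z)$. Thus $d\eta^h$ has total mass at least $m(z)-z$. By Lemma \ref{psi} and \eqref{max}, on every path,
\[
\int_{[t,\infty)}\Psi(x,r-t)\,d\eta^h_r\ge(m(z)-z)\,\Phi(x),\qquad \cE(\eta^h_r)\le\cE(m(z))\quad\text{for all }r\ge t.
\]
Therefore $J(x,t,z;\eta^h)\ge V(x,t,z)$, which implies \eqref{weak}.
\end{proof}

\begin{remark}
The fraction $1-m(z)$ is never activated, and \eqref{J} assigns it no cost. Definition \ref{adm} permits this; indeed, Remark 3 of \cite{LLY} counts as admissible every partition whose waiting region contains the level $z=1$. The vanishing temperature limit $(1-z)\Phi(x)$ in their Proposition 4.6 is derived using $\eta_\infty=1$, and it does not hold for \eqref{V} when $m(z)<1$.
\end{remark}

\section{On Equilibria with Complete Activation}\label{sec:sharp}

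Say that a law \emph{activates completely} if $\eta^{x,t,z,\Upsilon}\in\mathcal D_{t,z}$ for all $(x,t,z)\in\mathcal R$. One could try to strengthen Theorem \ref{main} by requiring this. Alternatively, one could charge the inactive fraction the uncontrolled cost $\lim_{q\to\infty}\Psi(x,q)=C_ae^{ax}$, that is, replace $J$ in Definition \ref{equi} by
\[
\bar J(x,t,z;\eta):=J(x,t,z;\eta)+C_ae^{ax}\,\E_{x,t}[1-\eta_\infty].
\]
We examine both changes under the following condition on the continuous function $\cE$.
\begin{itemize}
\item[(E)] $\cE$ is concave and $C^1$ on $(0,1)$, the function $k:=-\lambda\cE'$ is positive near $1$, and
\[
\int_z^1k(u)\,du=(1+o(1))\,(1-z)\,k(z)\qquad\text{as }z\uparrow1.
\]
\end{itemize}
Condition (E) holds for every concave $\cE$ that is $C^1$ on $(0,1)$ with $-\infty<\cE'(1-)<0$, such as $-z\ln z$. It also holds for the residual entropy $-(1-z)\ln(1-z)$ of \cite{DFX}, and for the sum of the two. Put $\nu:=\mu+\frac12a\sigma^2$, so that $a\nu<\beta$.

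\begin{theorem}\label{nonexist}
Assume {\rm(E)}.
\begin{itemize}
\item[\rm(i)] For every $\mu\in\R$, no equilibrium activates completely.
\item[\rm(ii)] If $\nu>0$, in particular if $\mu\ge0$, there is no equilibrium for $\bar J$.
\end{itemize}
\end{theorem}

The plan is that of \cite{TWZ} for stopping rules. The option to postpone forbids action below a certain threshold, while the option to act at once forbids waiting all the way up to it. To handle arbitrary laws, we average the first condition over the initial time.

\subsection{Preliminary Properties of Generated Controls}

The proof of Lemma \ref{psi} shows that
\begin{equation}\label{I}
I(x)=\big(e^{ax}-e^{a\hat x}-\beta c(x-\hat x)\big)1_{\{x>\hat x\}},\qquad ae^{a\hat x}>\beta c.
\end{equation}
Thus $I$ increases strictly from $0$ to $\infty$ on $[\hat x,\infty)$. Also, $P_qI(x)$ is jointly continuous and $0\le P_qI(x)\le e^{ax+a\nu q}$. By \eqref{dynkin} and Fubini's theorem,
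\begin{equation}\label{Jbar}
\bar J(x,t,z;\eta)=(1-z)\Phi(x)+\E_{x,t}\int_t^\infty e^{-\beta(r-t)}\big[(1-\eta_r)P_{r-t}I(x)-\lambda\cE(\eta_r)\big]dr.
\end{equation}
Under (E), two controls $\eta,\tilde\eta$ from $(t,z)$ therefore satisfy
\begin{equation}\label{diff}
\bar J(x,t,z;\eta)-\bar J(x,t,z;\tilde\eta)=\E_{x,t}\int_t^\infty e^{-\beta(r-t)}\int_{\eta_r}^{\tilde\eta_r}\big[P_{r-t}I(x)-k(u)\big]du\,dr.
\end{equation}

Fix an admissible law. Along a given path of $X$, write $\eta^{t,z}$ for the control generated at $(X_t,t,z)$, and set $\eta^{t,z}_r:=z$ for $r<t$.

\begin{lemma}\label{flow}
The value $\eta^{t,z}_r$ is a Borel function of $(t,z,r)$ and the path. Moreover:
\begin{itemize}
\item[\rm(a)] it is non-decreasing in $z$ and non-increasing in $t$;
\item[\rm(b)] $\eta^{t,z}_r=\eta^{s,z'}_r$ for $t<s\le r$, where $z'=\eta^{t,z}_{s-}$;
\item[\rm(c)] $\eta^{t+h,z}_r\to\eta^{t,z}_r$ as $h\downarrow0$, for all but countably many $r>t$.
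\end{itemize}
\end{lemma}

\begin{proof}
Call a non-decreasing $\zeta:[t,\infty)\to[z,1]$ \emph{feasible} if $(X_r,r,\zeta_r)\in\overline{\cW}$ for all $r\ge t$. The constant $1$ is feasible. Since $\overline{\cW}$ is closed, feasibility is preserved by pointwise infima and by passing to the right-continuous version. So there is a smallest feasible function $\underline\zeta$. Its value at $r$ depends only on the path on $[t,r]$, because a feasible function may be reset to $1$ after time $r$. Its right-continuous version is therefore adapted, and equals $\eta^{t,z}$ by Remark \ref{minimal}.

Suppose that a sequence of paths converges locally uniformly and that the initial data converge to $(t,z)$. By Helly's theorem, any subsequence of the corresponding smallest feasible functions has a further subsequence converging pointwise on $(t,\infty)$. The limit, extended to $t$ by its right limit, is feasible. Hence $\underline\zeta_r$ is lower semicontinuous in the path and in $(t,z)$ for $t<r$. As $\eta^{t,z}_r=\inf\{\underline\zeta_s\mid s>r,\ s\in\mathbb Q\}$ for $r\ge t$, measurability follows.

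Assertions (a) and (b) follow from minimality, by restricting and concatenating feasible functions. By (a), the limit $\zeta_r$ in (c) exists and is at most $\eta^{t,z}_r$. The function $r\mapsto\zeta_{r+}$ is feasible and right-continuous, so $\zeta_{r+}\ge\eta^{t,z}_r$. This proves (c).
\end{proof}

\subsection{Two Incompatible Conditions}

\begin{lemma}\label{wait}
Assume {\rm(E)}, and let $(\cW,\cW^c)$ be an equilibrium for $\bar J$. If $z\in(0,1)$ and $I(x)<k(z)$, then $(x,t,z)\in\overline{\cW}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
{\bf Step 1: An extra jump is not profitable.} For $z'\in[z,1]$, let $\eta'$ equal $z'$ on $[t,t+1)$ and $1$ afterwards. This perturbation is allowed in Definition \ref{equi}, and $\eta^h=\eta^{t+h,z'}$ on $[t,\infty)$ for $h<1$. Let $h\downarrow0$ and use \eqref{weak} for $\bar J$, together with \eqref{diff}, Lemma \ref{flow}(c) and dominated convergence. For all $x,t$ and $z'\ge z$, we obtain
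\begin{equation}\label{jump}
\E_{x,t}\int_t^\infty e^{-\beta(r-t)}\int_{\eta^{t,z}_r}^{\eta^{t,z'}_r}\big[P_{r-t}I(x)-k(u)\big]du\,dr\le0.
\end{equation}

\noindent{\bf Step 2: The effect of postponing.} Suppose that $I(x_0)<k(z)$ but $(x_0,t_0,z)\notin\overline{\cW}$. Choose $\eps\in(0,1-z)$ so small that, with $N:=(x_0-\eps,x_0+\eps)$ and $S:=[t_0,t_0+\eps]$, the box $N\times S\times[z,z+\eps]$ misses $\overline{\cW}$ and $I\le k(z)-2\eps$ on $N$. Abbreviate $\eta^t:=\eta^{t,z}$ and $Q^r_t:=P_{r-t}I(X_t)$.

At $(x,t)\in N\times S$, take the perturbation of Step 1 with $z'=z$. By \eqref{diff}, it changes the cost by
\[
D_h(x,t):=\E_{x,t}\int_t^\infty e^{-\beta(r-t)}\int_{\eta^{t+h}_r}^{\eta^t_r}\big[Q^r_t-k(u)\big]du\,dr.
\]
For $r\in[t,t+h)$ we have $\eta^{t+h}_r=z$ and $\eta^t_r\ge z+\eps$. If $h$ is small, we also have $Q^r_t-k(u)\le-\eps$ there, as $k$ is non-decreasing. These times contribute at most $-\eps^2he^{-\beta h}$.

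The times $r\ge t+h$ would make a non-positive contribution if $Q^r_t$ were replaced by $Q^r_{t+h}$. To see this, condition on the path up to $t+h$, and apply Lemma \ref{flow}(b) and \eqref{jump} at $(X_{t+h},t+h,z)$ with $z'=\eta^t_{(t+h)-}$. Hence
\[
D_h(x,t)\le-\eps^2he^{-\beta h}+\E_{x,t}R_h(t),\qquad
R_h(t):=\int_{t+h}^\infty e^{-\beta(r-t)}(\eta^t_r-\eta^{t+h}_r)\,|Q^r_t-Q^r_{t+h}|\,dr.
\]
The equilibrium condition now forces
\begin{equation}\label{lower}
\liminf_{h\downarrow0}h^{-1}\E_{x,t}R_h(t)\ge\eps^2\qquad\text{for all }(x,t)\in N\times S.
\end{equation}

\noindent{\bf Step 3: Averaging over the initial time.} Start $X$ at $(x_0,t_0)$. By \eqref{lower}, the Markov property and Fatou's lemma,
\begin{equation}\label{positive}
\liminf_{h\downarrow0}\frac1h\,\E_{x_0,t_0}\int_SR_h(t)\,dt\ge\eps^2\int_S\mathbb P_{x_0,t_0}(X_t\in N)\,dt>0.
\end{equation}
On the other hand, $\eta^t_r-\eta^{t+h}_r\ge0$, and its integral in $t$ telescopes:
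\[
\int_S(\eta^t_r-\eta^{t+h}_r)\,dt=\int_{t_0}^{t_0+h}\eta^t_r\,dt-\int_{t_0+\eps}^{t_0+\eps+h}\eta^t_r\,dt\le h.
\]
Put $\omega_h(r):=\sup\{|Q^r_t-Q^r_{t+h}|: t\in S,\ t+h\le r\}$, with $\sup\emptyset=0$. Then
\[
\frac1h\,\E_{x_0,t_0}\int_SR_h(t)\,dt\le e^{\beta(t_0+1)}\,\E_{x_0,t_0}\int_{t_0}^\infty e^{-\beta r}\omega_h(r)\,dr.
\]
Since $t\mapsto Q^r_t$ is continuous on $[t_0,r]$, we have $\omega_h(r)\to0$. For $h<1$,
\[
\omega_h(r)\le e^{a\nu^+r}\sup_{t\in[t_0,t_0+2]}e^{aX_t},
\]
where $a\nu^+<\beta$ and the supremum is integrable. By dominated convergence, the left side of \eqref{positive} is $0$, a contradiction.
\end{proof}

The next estimate shows that, just below the threshold of Lemma \ref{wait}, acting at once is better than waiting.

\begin{lemma}\label{boundary}
Let $\nu>0$ and $\ell>0$. There exist $\delta\in(0,\ell)$ and $\kappa>0$ such that the following holds for every $\Gamma>\hat x$. Let $x=\Gamma-\delta$, let $T$ be the exit time of $X$ from $(\Gamma-\ell,\Gamma)$, and let $Y$ be a measurable $[0,1]$-valued process with $Y_q=1$ for $q<T$. Then
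\[
\E_{x,0}\int_0^\infty e^{-\beta q}\,Y_q\big[P_qI(x)-I(\Gamma)\big]dq\ge\kappa I(\Gamma).
\]
\end{lemma}

\begin{proof}
By \eqref{I}, $I(y)$ is a convex non-decreasing function of $e^{ay}$, and hence is also convex in $y$. As $\E_{x,0}e^{aX_q}=e^{a(x+\nu q)}$, Jensen's inequality and the tangent line at $\Gamma$ give
\[
P_qI(x)-I(\Gamma)\ge I(x+\nu q)-I(\Gamma)\ge I'(\Gamma)(\nu q-\delta).
\]
Also, $I'(\Gamma)=ae^{a\Gamma}-\beta c\ge a(e^{a\Gamma}-e^{a\hat x})\ge aI(\Gamma)$.

Let $\delta<\frac12\min\{\ell,\nu\}$. The scale function of $X$ shows that it reaches $\Gamma-\ell/2$ before $\Gamma$ with probability at least a positive constant times $\delta$. From there it stays in $(\Gamma-\ell,\Gamma)$ for two units of time with positive probability. By translation invariance, $\mathbb P_{x,0}(T>2)\ge K\delta$, where $K>0$ depends only on $\ell,\mu,\sigma$. Keeping only the times $q\in[1,2]$ and the times at which $\nu q<\delta$, we get
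\[
\E_{x,0}\int_0^\infty e^{-\beta q}\,Y_q(\nu q-\delta)\,dq\ge\frac\nu2e^{-2\beta}K\delta-\frac{\delta^2}{2\nu}.
\]
Fix $\delta$ so small that the right side is positive, and let $\kappa$ be $a$ times that number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonexist}]
If a law activates completely, then the generated controls and all the controls $\eta^h$ tend to $1$ a.s., so $J=\bar J$ on them. In both parts we may therefore suppose that we are given an equilibrium for $\bar J$.

Take $z\in(0,1)$ with $k(z)>0$, and define $\Gamma>\hat x$ by $I(\Gamma)=k(z)$. Let $\eta$ be generated at $(x,0,z)$ with $x<\Gamma$. By Lemma \ref{wait}, it is feasible to stay at $z$ until $X$ reaches $\Gamma$ and then jump to $1$. By minimality,
\begin{equation}\label{stay}
\eta_r=z\quad\text{for all $r$ before $X$ reaches $\Gamma$.}
\end{equation}
If $\mu<0$, then with positive probability $X$ never reaches $\Gamma$, so the law does not activate completely.

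It remains to derive a contradiction when $\nu>0$, a case that includes $\mu\ge0$. Take $\delta,\kappa$ from Lemma \ref{boundary} with $\ell=1$, and let $x=\Gamma-\delta$. By \eqref{stay}, that lemma applies to $Y_r:=(1-\eta_r)/(1-z)$. Inequality \eqref{jump} with $z'=1$ then yields
\begin{align*}
0&\ge\E_{x,0}\int_0^\infty e^{-\beta r}\int_{\eta_r}^1\big[P_rI(x)-k(u)\big]du\,dr\\
&\ge\kappa(1-z)k(z)-\frac1\beta\int_z^1\big[k(u)-k(z)\big]du.
\end{align*}
By (E), the last integral is $o\big((1-z)k(z)\big)$ as $z\uparrow1$. Since $\kappa$ does not depend on $z$, this is a contradiction.
\end{proof}

\subsection{The Fixed Point Problem}

Finally, we turn to the equations (7.1)--(7.3) of \cite{LLY}. Condition (E) is not needed here. Let $\mu>0$, and fix a level $z$ at which $k:=-\lambda\cE'(z)>0$. Given $G$ whose waiting set $W:=\{G>-\Phi\}$ is open and bounded above, let $\tau$ be the exit time of $X$ from $W$, and put
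\begin{align*}
g(x,t,p,s)&:=\E_{x,t}\Big[-\Psi(p,\tau-s)+\int_t^\tau ke^{-\beta(r-s)}dr\Big],\\
\cH g(x)&:=\big[g_s+\mu g_p+\tfrac12\sigma^2(2g_{xp}+g_{pp})\big](x,0,x,0).
\end{align*}
For $x\in W$, the function $g$ solves $ke^{-\beta(t-s)}+g_t+\cL g=0$, and these derivatives exist by interior parabolic regularity. The fixed point asserted in their Theorem 7.11 is used as a solution of
\begin{equation}\label{VI}
\max\big\{k+\cL G-\cH g,\ -\Phi-G\big\}=0\quad\text{a.e.}
\end{equation}
Every member of their class $\mathcal R_G$ has the regularity, waiting set and growth described below.

\begin{proposition}\label{nofixed}
Let $\mu>0$ and $k>0$. Equation \eqref{VI} has no solution $G\in C^1(\R)$, with $G'$ locally absolutely continuous, such that $W$ is a finite union of open intervals, $W$ is bounded above, and $G(x)=O(e^{-\mu x/\sigma^2})$ as $x\to-\infty$.
\end{proposition}

\begin{proof}
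Suppose that $G$ is such a solution, and define $\Gamma$ by $I(\Gamma)=k$. By \eqref{VI}, $G\ge-\Phi$. In the interior of $W^c$ we have $G=-\Phi$ and $g=-\Psi(p,t-s)$, so $\cH g=I-\cL\Phi$ and \eqref{VI} gives $I\ge k$. Thus $W^c\cap(-\infty,\Gamma)$ has empty interior, and so it is finite. Consequently, $(\Gamma-\ell,\Gamma)\subset W$ for some $\ell>0$.

By \eqref{dynkin}, the function $\tilde G(x):=g(x,0,x,0)$ satisfies
\begin{equation}\label{Gtilde}
\tilde G(x)+\Phi(x)=-\E_{x,0}\int_0^\tau e^{-\beta q}\big[P_qI(x)-k\big]dq.
\end{equation}
It is continuous, equals $G$ on $W^c$, and is bounded as $x\to-\infty$. The chain rule, the equation for $g$ and the identity $g_t=-g_s$ give $\cL\tilde G=\cH g-k=\cL G$ a.e.\ in $W$. On each component of $W$, therefore,
\[
G-\tilde G=c_1+c_2e^{-2\mu x/\sigma^2}.
\]
This difference vanishes at finite endpoints, and the growth condition forces $c_2=0$ on an unbounded component. Hence $G=\tilde G$. Now \eqref{Gtilde} and Lemma \ref{boundary}, with $Y_q=1_{\{q<\tau\}}$, give $(G+\Phi)(\Gamma-\delta)\le-\kappa k<0$, a contradiction.
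\end{proof}

\begin{remark}
The differential system itself is solvable once $W$ may be unbounded above. The pair $G\equiv k/\beta$, $g=(k/\beta)e^{-\beta(t-s)}$ satisfies \eqref{VI} and the equation for $g$, with $W=\R$. For concave $\cE$, this $G$ is the $z$-derivative of the value function \eqref{V}.
\end{remark}

\end{document}
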